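# Optimal Linear Rates for Root-finding Problems under Strong Growth in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong growth condition, stochastic extragradient methods converge as fast as their noiseless versions, which suggests that such noise costs nothing. We show that it has a polynomial cost from dimension three on, and we determine this cost in every fixed dimension $d$. For star-strongly monotone Lipschitz operators with condition number $\chi$ and a fixed positive noise level, the optimal number of samples per digit of accuracy is $\chi^{\beta_d+o(1)}$. Here $\beta_d=0,0,\frac12,\frac35$ for $d=1,2,3,4$, and $\beta_d=\frac{d-3}{d-2}$ for $d\ge5$. The exponent is $0$ with exact operator values and $1$ for extragradient. We also find the optimal exponents under an error bound and under the Minty condition alone, and we cover all noise levels. The upper bounds combine cutting planes with topological search. The matching lower bounds hold for all randomized algorithms.

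## 1 INTRODUCTION

Minimization problems, saddle point problems and smooth games all lead to an equation

$$F(x^*)=0,\qquad F:\mathbb R^d\to\mathbb R^d,$$

in which $F$ is often available only through random samples. Luo and O'Neill (2025) study this problem under the Minty condition, supplemented by an error bound, by star-strong monotonicity, or by a tail condition. When the noise satisfies the strong growth condition, their adaptive extragradient method recovers the $\mathcal O(1/N)$ squared residual of deterministic extragradient. In one of their experiments its last iterate even appears to converge linearly.

Such results compare a method with its own noiseless version. They leave open whether the *problem* is as easy as the noiseless one, and what the best linear rate is. The distinction matters because, with exact values, an ellipsoid method solves Minty problems in time polynomial in $d$ and $\log(1/\epsilon)$ (Anagnostides et al., 2025). We answer both questions in every fixed dimension.

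### 1.1 Preliminaries

The first two assumptions hold throughout.

**Assumption 1.1** (Minty condition). *$F$ is $L$-Lipschitz, its set of roots $S^*$ contains a point of norm at most $D$, and $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\mathbb R^d$ and $x^*\in S^*$.*

**Assumption 1.2** (Strong growth). *Conditionally on the past, an oracle call at $x$ returns $\tilde F(x)$ with*

$$\mathbb E\tilde F(x)=F(x),\qquad \mathbb E\|\tilde F(x)-F(x)\|^2\le\sigma^2\|F(x)\|^2 .$$

Linear rates use one of two further conditions, each with a condition number $\chi$.

**Assumption 1.3** (Error bound). *$\|F(x)\|\ge (L/\chi)\operatorname{dist}(x,S^*)$ for all $x$.*

**Assumption 1.4** (Star-strong monotonicity). *$\langle F(x),x-x^*\rangle\ge(L/\chi)\|x-x^*\|^2$ for all $x$.*

**Sample complexity.** Let $N_{\rm M}$ be the smallest budget of oracle calls with which some randomized algorithm, on every instance, outputs $x$ with $\|F(x)\|\le\epsilon$ with probability at least $2/3$. The algorithm knows the parameters and may query any point. Define $N_{\rm EB}$ and $N_{\rm SM}$ in the same way, adding Assumption 1.3 or 1.4 respectively.

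**Notation.** We write

$$\kappa=LD/\epsilon,\qquad \rho=1+\sigma^2,\qquad \nu=\min\{1,\sigma\}.$$

Norms are Euclidean, $B(o,R)$ is a closed ball, and $\Pi$ is the projection onto $B(0,1)$. The constants $C,c>0$, and those hidden in $\mathcal O$, depend only on $d$ and may change between occurrences. The notation $\tilde{\mathcal O}$ also hides logarithmic factors.

### 1.2 Related work and contributions

**Extragradient methods under strong growth.** Strong growth is a standard model of over-parameterized learning (Vaswani et al., 2019). Hsieh et al. (2020, 2022) handle noise by separating the two step sizes of extragradient (Korpelevich, 1976) and of its optimistic variant. With constant steps and batches of size $\mathcal O(\rho)$, the descent inequality in Lemma 3.1 of Luo and O'Neill (2025) gives

$$N_{\rm SM}=\mathcal O(\rho\chi\log\kappa),\qquad N_{\rm EB}=\mathcal O(\rho\chi^2\log\kappa),\qquad N_{\rm M}=\mathcal O(\rho\kappa^2).\tag{1}$$

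We are not aware of smaller published exponents for these classes in any dimension $d\ge3$. Tamizholi et al. (2026) prove last-iterate bounds under the same noise for nonexpansive iterations.

**Lower bounds.** Novoselov et al. (2026) give matching bounds under strong growth for monotone and strongly monotone operators. Vasin and Gasnikov (2026) treat deterministic relative errors. Both use dimensions that grow with the number of queries, where the noiseless problem is already hard. The factor $\rho$ in our lower bounds comes from erasing answers at random, as in Arjevani et al. (2023) and Novoselov et al. (2026).

**Cutting planes.** Anagnostides et al. (2025) obtain strict cuts for Minty operators by evaluating $F$ at an extrapolated point; see also Soleymani et al. (2026). We borrow this idea and combine it with inscribed ellipsoids (Tarasov et al., 1988). Noise forces us to extrapolate much farther than one gradient step.

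**Fixed points and local search.** We use path following (Scarf, 1967), hidden paths and bisection by degree (Hirsch et al., 1989; Chen and Deng, 2008), and the balance between sampling and path following due to Aldous (1983). Our random surfaces are inspired by the random paths of Zhang (2009) and Sun and Yao (2009). For $d\ge5$, we invoke the fixed-point lower bound of Chen and Teng (2007).

**Contributions.** Define $\alpha_d$ and $\beta_d=2\alpha_d/(2+\alpha_d)$ as follows.

| $d$ | $1,2$ | $3$ | $4$ | $5$ | $d\ge5$ |
|---|---|---|---|---|---|
| $\alpha_d$ | $0$ | $2/3$ | $6/7$ | $1$ | $2(d-3)/(d-1)$ |
| $\beta_d$ | $0$ | $1/2$ | $3/5$ | $2/3$ | $(d-3)/(d-2)$ |

**Theorem 1.1.** *Fix $d\ge1$. As $\chi\to\infty$, uniformly in $\sigma\ge0$ and $\kappa\ge\chi$,*

$$N_{\rm SM}=\rho\,(1+\nu^2\chi)^{\beta_d}\,\chi^{o(1)}\log\kappa,\qquad N_{\rm EB}=\rho\,(1+\nu\chi)^{\alpha_d}\,\chi^{o(1)}\log\kappa .$$

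*As $\kappa\to\infty$, uniformly in $\sigma\ge0$,*

$$N_{\rm M}=\rho\,(1+\nu\kappa)^{\alpha_d}\,\kappa^{o(1)} .$$

*For $N_{\rm EB}$ and $N_{\rm M}$, the upper and lower bounds differ only by powers of $\log\chi$ and $\log\kappa$ respectively.*

The theorem has three consequences.

- For $d\ge3$, every fixed $\sigma>0$ makes the problem polynomially harder than the noiseless one. Under star-strong monotonicity, this loss begins at $\sigma^2\approx1/\chi$.
- All three exponents in (1) can be improved in every fixed dimension.
- None of them can be improved uniformly over dimensions, even with constants that depend arbitrarily on $d$.

**Outline.** Section 2 treats the Minty condition and Section 3 the linear rates. Section 4 states the lower bounds, and Section 5 concludes. All proofs are in the appendices. From now on, $\alpha=\alpha_d$ and $\beta=\beta_d$.

## 2 ALGORITHM UNDER THE MINTY CONDITION

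Rescale so that $L=1$ and the target residual is $1$. The field $V=\Pi\circ F$ is $1$-Lipschitz and takes values in the unit ball. The results of this section apply to any such field.

Call $x$ *small* if $\|V(x)\|<1$. In that case $V(x)=F(x)$, so $x$ meets the target. Call $x^*$ a *Minty point* if $V(x^*)=0$ and $\langle V(x),x-x^*\rangle\ge0$ for all $x$.

**Probes.** A *probe* of precision $\delta\le1$ at $x$ returns $g$ with $\|g\|\le1$ and $\|g-V(x)\|\le\delta$. Its *cost* is $1+\nu^2/\delta^2$. By Lemma A.1, one unit of cost corresponds to $\tilde{\mathcal O}(\rho)$ oracle calls.

A *coarse* probe has precision $\theta=1/100$. If it returns $\|g\|<1-\theta$, we have found a small point. A *fine* probe for a ball $B(o,R)$ and a width $w$ has precision $\min\{\theta,w/(R+\|x-o\|)\}$. If the ball contains a Minty point $x^*$, a fine probe satisfies

$$|\langle g-V(x),x^*-x\rangle|\le w,\qquad\text{and hence}\qquad \langle g,x^*-x\rangle\le w.\tag{2}$$

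**Searching a slice.** Fine probes are expensive, so we use coarse probes to decide where to place them. For a center $c$, put

$$a_c(x)=\frac{\langle V(x),c-x\rangle}{\|c-x\|}.$$

If $a_c(x)$ is bounded away from zero and $\|x-c\|\gg w$, then (2) separates $c$ from $x^*$.

Given a $k$-dimensional subspace $W$, place on $c+W$ a cubic grid through $c$ whose cells have diameter $\theta$. Call a probed grid point *transversal* if its coarse probe has a component of norm at least $1/2$ in $W^\perp$.

**Lemma 2.1.** *Let $r\ge2$.*

*(i) With $\mathcal O(r^{(k-1)_+}\log r)$ coarse probes within distance $(r+1)\sqrt d$ of $c$, one finds a small point, a transversal point, or a point $x$ with $a_c(x)\ge3/4$ and $\|x-c\|\ge r$.*

*(ii) Let $k,n\ge1$. With $\mathcal O(n)$ coarse probes within distance $r+1$ of $c$, one finds a point of one of these three kinds, or else $n$ distinct grid points with $a_c\ge3/4$.*

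Searching along the short axes of a localization set gives the next lemma. Put $C_1=45d^{3/2}$.

**Lemma 2.2** (Localization). *Let $1\le w\le R$ and $0\le k<d$. At cost*

$$\tilde{\mathcal O}\big(1+(\nu R/w)^2+w^{(k-1)_+}\big),$$

*one finds either a small point or an affine subspace $A$ of dimension $d-k-1$ that meets $B(o,2R)$. Every Minty point in $B(o,R)$ lies within distance $C_1w$ of $A$.*

**Derivation of the exponents.** With $k=d-1$, the set $A$ is a point, and balancing the two costs is optimal for $d\le3$. With $k=d-2$, the root is confined to a thin neighborhood of a line. Searching this neighborhood piece by piece is optimal for $d\ge5$. In dimension four, Lemma 2.1(ii) does better: either a short search succeeds, or points with $a_c\ge3/4$ are common enough to be found by sampling.

**Theorem 2.3.** *For $R\ge2$, there is a randomized procedure* Search *of cost at most $C(1+\nu R)^{\alpha}\log^C(2R)$ whose probes lie in $B(o,CR)$. If $B(o,R)$ contains a Minty point, it finds a small point with probability at least $1/2$.*

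Three runs with $R=\kappa$, together with Lemma A.1, give the upper bound on $N_{\rm M}$.

## 3 LINEARLY CONVERGENT ALGORITHM

Take $L=1$ and $\chi$ large. We may assume $\sigma\ge1/\chi$, since increasing $\sigma$ to this value changes the claimed bounds only by constants.

Under the error bound it suffices to restart Search. Under star-strong monotonicity we can aim for a much larger residual, because a small point far from $x^*$ yields a deep cut. The difficulty is that we cannot tell whether a small point is far from $x^*$. We therefore cut as if it were, and record it in case it is not. Put $\Lambda=\exp\sqrt{\log\chi}$.

**Lemma 3.1.** *Let Assumption 1.4 hold. Given $B(o,R)$, one can list at most $C\log\chi$ points of $B(o,CR)$ using $\rho(1+\nu^2\chi)^\beta\Lambda^C$ oracle calls. If $x^*\in B(o,R)$, then with probability at least $1-\chi^{-7}$ some listed point is within $R/\Lambda$ of $x^*$.*

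> **Algorithm 1** Restarted Localization
>
> Set $x^0=0$. For $k=0,1,\dots$:
>
> 1. Compute an estimate $M$ of $\|F(x^k)\|$ by Lemma A.1(ii). If $M=0$, set $x^{k+1}=x^k$ and skip the other steps.
> 2. Compute a proposal $y$.
>    - *Under Assumption 1.3:* run Search $\mathcal O(\log\chi)$ times on $B(x^k,2\chi M)$ with target residual $M/4$. Let $y$ be a small point found.
>    - *Under Assumption 1.4:* start from $B(x^k,2\chi M)$. For $h=\lceil\log(32\chi)/\log\Lambda\rceil$ generations, replace each ball of radius $R$ by the balls of radius $R/\Lambda$ around its list from Lemma 3.1. Let $y$ be the final center with the smallest estimated residual.
> 3. Set $x^{k+1}=y$ if $y$ exists and $\|y-x^k\|\le\chi^2M$. Otherwise set $x^{k+1}=x^k$.

**Theorem 3.2.** *For $\chi\ge C$ and all $k$, Algorithm 1 satisfies*

$$\mathbb E\|F(x^k)\|\le(3/4)^k\|F(x^0)\|.$$

*One iteration uses at most $\rho(1+\nu\chi)^\alpha\log^C\chi$ calls under Assumption 1.3, and at most $\rho(1+\nu^2\chi)^\beta\chi^{o(1)}$ calls under Assumption 1.4.*

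Since $\|F(x^0)\|\le LD$, Markov's inequality gives the upper bounds on $N_{\rm EB}$ and $N_{\rm SM}$.

## 4 LOWER BOUNDS

**Hiding the Minty condition in the noise.** Write $x=(y,t)$. In the variable $y$ we place a field whose approximate zeros are hard to find and which violates the Minty inequality. A weak force in the variable $t$ restores the inequality, because it is multiplied by the long distance $\|t-t^*\|$. The noise hides this force.

Let $\epsilon_0=1/(4\sqrt d)$, and let $\xi$ denote a fresh standard Gaussian vector.

**Proposition 4.1.** *Let $d\ge3$ and $c_1>0$, and let $X$ be sufficiently large in terms of $d$ and $c_1$. For $0<\nu\le1$, put*

$$R=X/\nu,\qquad \mu=\nu X^{-\alpha/2}/R .$$

*There are an integer $q\ge X^\alpha/\log^CX$ and a random pair $(H,z)$ with the following properties.*

*(i) $H$ is $C$-Lipschitz, $\|z\|\le R$, $H(z)=0$, and $\langle H(x),x-z\rangle\ge0$ for all $x$.*

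*(ii) Let $Z=\{x:\|H(x)\|\le\epsilon_0\}$, and suppose that queries $x\notin Z$ are answered by $H(x)-\mu z+c_1\nu\xi$. For every algorithm, the probability that one of its first $q$ queries lies in $Z$ is at most $1/10$.*

**One instance per scale.** The shift $-\mu z$ lets us add the strongly monotone term $\mu(x-z)$ without revealing $z$. We then insert a smaller independent instance near $z$, and repeat. Strong growth is invariant under scaling, so each instance costs $q$ further queries.

**Theorem 4.2.** *For all $d\ge1$, $\sigma\ge0$ and $\kappa\ge\chi\ge C$,*

$$N_{\rm SM}\ge\frac{\rho(1+\nu^2\chi)^\beta\log\kappa}{\log^C\chi},\qquad N_{\rm EB}\ge\frac{\rho(1+\nu\chi)^\alpha\log\kappa}{\log^C\chi},\qquad N_{\rm M}\ge\frac{\rho(1+\nu\kappa)^\alpha}{\log^C\kappa}.$$

Together with Sections 2 and 3, this proves Theorem 1.1.

## 5 CONCLUDING REMARKS

Strong growth preserves the rates of extragradient, but for $d\ge3$ it does not preserve the complexity of root-finding. Theorem 1.1 gives the exponent of the loss for three standard non-monotone classes.

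The results count oracle calls, and their constants depend on $d$. The algorithms use the problem parameters and are not intended as practical methods. The hard operators are general vector fields, so our lower bounds do not determine the exponents for gradients or for saddle operators.

## References

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11, 1983.

I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*, 55, 2008.

X. Chen and S.-H. Teng. Paths beyond local search: A tight bound for randomized fixed-point computation. In *FOCS*, 2007.

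M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.

Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. In *NeurIPS*, 2020.

Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, and P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. In *NeurIPS*, 2022.

G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12, 1976.

Y. Luo and M. J. O'Neill. Adaptive extragradient methods for root-finding problems under relaxed assumptions. In *AISTATS*, 2025.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.

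H. Scarf. The approximation of fixed points of a continuous mapping. *SIAM Journal on Applied Mathematics*, 15, 1967.

A. Soleymani, G. Farina, and P. Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.

X. Sun and A. C.-C. Yao. On the quantum query complexity of local search in two and three dimensions. *Algorithmica*, 55, 2009.

R. Tamizholi, S. Chandak, and R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.

S. Tarasov, L. Khachiyan, and I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37, 1988.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In *AISTATS*, 2019.

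S. Zhang. Tight bounds for randomized and quantum local search. *SIAM Journal on Computing*, 39, 2009.

## A TECHNICAL LEMMAS AND PRELIMINARIES

The first lemma is the median-of-means method of Nemirovski and Yudin (1983).

**Lemma A.1.** *Let $0<\eta\le1/2$.*

*(i) A probe of $\Pi\circ F$ with precision $\delta$ can be implemented, with failure probability at most $\eta$, by $\mathcal O(\rho(1+\nu^2/\delta^2)\log(1/\eta))$ calls.*

*(ii) With $\mathcal O(\rho\log(1/\eta))$ calls one obtains $M\ge0$ such that $\mathbb EM^2\le4\|F(x)\|^2$, and $\frac12\|F(x)\|\le M\le2\|F(x)\|$ with probability at least $1-\eta$.*

*Proof.* (i) By Chebyshev's inequality, the mean of $\lceil1+144\sigma^2/\delta^2\rceil$ samples is within $\delta\|F(x)\|/6$ of $F(x)$ with conditional probability at least $3/4$. Take $\mathcal O(\log(1/\eta))$ such means. With probability at least $1-\eta$, more than half of them are this accurate.

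Among balls centered at one of the means and containing more than half of them, choose the smallest. Its center $\hat F$ is within $\delta\|F(x)\|/2$ of $F(x)$. Return $\Pi(\hat F)$. If $\|F(x)\|\le2$, the error is at most $\delta$ because $\Pi$ is nonexpansive. Otherwise $\Pi$ normalizes both vectors, and the error is at most $2\|\hat F-F(x)\|/\|F(x)\|\le\delta$. The count follows from $\sigma^2\le\rho\nu^2$.

(ii) Take the median of the norms of the means above, with $\delta=1$. Its square is at most twice the average of their squared norms. ∎

By a union bound, a procedure of cost $Q\ge2$ can be implemented with $\mathcal O(\rho Q\log(Q/\eta))$ calls, so that all its probes are correct with probability at least $1-\eta$. Every procedure is stopped if it exceeds its stated budget.

Call $f:\{1,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ a *discrete Brouwer function* if $y+f(y)\in\{1,\dots,n\}^k$ for all $y$, and $\|f(y)-f(y')\|_\infty\le1$ whenever $\|y-y'\|_\infty\le1$. Such a function has a zero.

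**Theorem A.2** (Chen and Teng, 2007). *For fixed $k$, the randomized query complexity of finding a zero of a discrete Brouwer function is $\Omega(n^{k-1})$.*

A zero can be verified with one query, so any constant success probability can be amplified. By the minimax theorem, there is therefore a distribution of $f$ on which every algorithm with $cn^{k-1}$ queries succeeds with probability at most $1/20$.

## B CONVERGENCE PROOFS FOR THE ALGORITHMS

### B.1 Proof of Lemma 2.1

If $k=0$, a coarse probe shows that $c$ is small or transversal. Let $k\ge1$. Probe each grid point at most once, and stop on finding a small or transversal point.

Until then, every answer $g(x)$ has $\|P_Wg(x)\|\ge0.85$, where $P_W$ is the projection onto $W$. Answers at vertices of one cell differ by at most $3\theta$. Let $\bar g$ be the multilinear interpolant of $P_Wg$ on the cells and faces whose vertices have all been probed. If $p$ lies in such a cell or face and $x$ is one of its vertices, then

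$$\|\bar g(p)-P_Wg(x)\|\le3\theta,\qquad\|\bar g(p)\|\ge0.82 .$$

Call $p$ *inward* if $\|p-c\|\ge1$ and $\bar g(p)$ is a positive multiple of $c-p$. In that case the directions of $c-p$ and $c-x$ differ by at most $2\theta$, so

$$a_c(x)\ge0.82-3\theta-2\theta-\theta\ge3/4.\tag{3}$$

(i) Probe the boundary of the smallest grid cube centered at $c$ with half-side at least $r$. If this boundary has an inward point, (3) finishes the proof. Otherwise the linear homotopy from $\bar g(p)$ to $p-c$ has no zero on the boundary, so $\bar g$ has degree one there.

Split the current box near the middle of a longest side, probe the dividing grid hyperplane, and keep a part of nonzero degree. After $\mathcal O(\log r)$ steps we would reach a single cell of nonzero degree on which $\bar g$ does not vanish. This is impossible, so the procedure stops earlier. Each step uses $\mathcal O(r^{k-1})$ probes.

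(ii) Start with the union $U$ of the cells meeting $B(c,1)$, and probe their vertices. The map $\bar g$ has no zero on $U$, so its degree is zero, whereas $p\mapsto p-c$ has degree one. Hence $\partial U$ contains an inward point. Add to $U$ a new cell containing this point, probe its vertices, and repeat.

By (3), all vertices of each added cell have $a_c\ge3/4$. Stop when one of them is at distance at least $r$ from $c$, or when $n$ cells have been added. Distinct cells have distinct lowest vertices, which proves the claim. ∎

### B.2 Proof of Lemma 2.2

Start with $K=B(o,2R)$. We maintain $B(x^*,w)\subseteq K$ for every Minty point $x^*\in B(o,R)$.

Let $E$ be the largest ellipsoid in $K$, with center $c$ and semi-axes $r_1\le\dots\le r_d$. By John's theorem, $K\subseteq c+d(E-c)$. If $r_{k+1}\le45\sqrt d\,w$, return the affine subspace through $c$ spanned by the $d-k-1$ longest axes. All of $K$ is within $C_1w$ of it.

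Otherwise apply Lemma 2.1(i) with $r=6w$ and with $W$ spanned by the $k$ shortest axes. Unless the resulting point $x$ is small, take a fine probe $g$ there and intersect $K$ with

$$\{z:\langle g,z-x\rangle\le2w\}.$$

By (2), this preserves the invariant. Let $h_E=\max_{z\in E}\langle g,z-c\rangle$. We claim that every retained $z$ has $\langle g,z-c\rangle\le h_E/2$.

- If $a_c(x)\ge3/4$ and $\|x-c\|\ge6w$, then $\langle g,c-x\rangle\ge2w$, so $\langle g,z-c\rangle\le0$.
- If $x$ is transversal, then $\|P_{W^\perp}g\|\ge0.4$, so $h_E\ge18\sqrt d\,w$. Also $\langle g,z-c\rangle\le2w+\|x-c\|\le9\sqrt d\,w$.

Each step thus removes a constant fraction of the volume of $E$, and hence of $K$. After $\mathcal O(\log(2R/w))$ steps, either we have returned or $K$ has smaller volume than a ball of radius $w$. In the second case $B(o,R)$ has no Minty point, and we return any affine subspace of the required dimension through $o$. Adding the probe costs completes the proof. ∎

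### B.3 Proof of Theorem 2.3

All procedures below stop as soon as they find a small point. The radii of successive balls decrease geometrically, so all probes lie in $B(o,CR)$.

**Ball search, and the case $d\le3$.** If $R\le C$, take coarse probes on a $1/2$-net of the ball. This finds a small point if the ball contains a Minty point. Otherwise apply Lemma 2.2 with $k=d-1$ and

$$w=R/(2C_1)\quad(d\le2),\qquad w=(1+\nu R)^{2/d}\quad(d\ge3).$$

Continue in the resulting ball of radius $C_1w\le R/2$. The total cost of this *ball search* is

$$\tilde{\mathcal O}\big((1+\nu R)^{2(d-2)_+/d}\big).\tag{4}$$

This proves the theorem for $d\le3$, and also whenever $X:=\nu R$ is bounded. Assume from now on that $X$ is large.

**The case $d\ge5$.** Apply Lemma 2.2 with $k=d-2$ and $w=X^{2/(d-1)}$, at cost $\tilde{\mathcal O}(X^\alpha)$. Cover the part of $B(o,R)$ within $C_1w$ of the resulting line by at most $2X/w$ balls of radius $(C_1+1)w/\nu$. Recurse on each, switching to ball search when the parameter is bounded.

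The new parameter is $X'=(C_1+1)w\le X^{2/3}$, so the depth is $\mathcal O(\log\log X)$. Since $\alpha\ge1$, we have $(2X/w)(X')^\alpha\le CX^\alpha$. The cost bound therefore grows by a constant factor per generation, and the total is $\tilde{\mathcal O}(X^\alpha)$.

**The case $d=4$.** Put

$$\gamma=\tfrac12\Big(1+\frac1{\log_2X}\Big),\quad R_j=\gamma^jR,\quad X_j=\nu R_j,\quad w_j=X^{1/14}X_j^{1/2},\quad b_j=\Big(\frac{X_j}{w_j}\Big)^2=X^{-1/7}X_j .$$

Let $J$ be the last index with $X_J\ge X^{3/7}$. Then $J\le\log_2X$ and $b_0=X^{6/7}$. For $j\le J$,

$$2^jb_j\le eb_0,\qquad w_j\le b_j,\qquad w_j^3\le b_0b_j,\qquad w_J^3\le Cb_0,\qquad w_j/R_j\le X^{-1/7}.\tag{5}$$

*The tree.* Build a binary tree of depth $J$. A node $v$ at depth $j$ carries a ball $B_v$ of radius $R_j$, and the top node carries $B(o,R)$. Lemma 2.2 with $k=2$ and $w=w_j$ gives a line $A_v$. Let $T_v$ be the part of $B_v$ within $C_1w_j$ of $A_v$. It is covered by two balls of radius $R_j/2+C_1w_j\le R_{j+1}$, whose centers we assign to the children. By (5), building the tree costs $\tilde{\mathcal O}(b_0)$.

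For each leaf, take a maximal $1$-separated subset of the intersection of the sets $T_v$ along its branch. Call these points *candidates*, each attached to its leaf. There are at most $R^C$ of them. If $x^*\in B(o,R)$ is a Minty point, some branch has $x^*\in T_v$ at every node. Its leaf has a candidate $c^*$ with $\|c^*-x^*\|\le1$.

*Choosing a center.* We delete candidates in rounds. Let $n_v$ be the number remaining below $v$, and put $\eta=1/(4(J+1))$. Order the candidates below $v$ by their projections on $A_v$.

Call a remaining candidate $c$ *balanced* if, for every node $v$ on its branch, each of the two closed sides of $c$ contains at least $\eta n_v$ remaining candidates below $v$. At each depth, at most a fraction $2\eta$ of the candidates fails this test. A balanced candidate therefore exists as long as any candidate remains.

*A round.* Choose a balanced $c$. Let $W$ be the orthogonal complement of the direction of the top line, and put $C_2=4C_1+6$. Let $S_j$ be the set of grid points $x\in c+W$ with

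$$C_2w_j\le\|x-c\|\le2C_2w_j .$$

1. For $j=J,J-1,\dots,0$, take coarse probes at $\lceil b_j\log^3R\rceil$ independent uniform points of $S_j$. At the first $x$ with $\langle g,c-x\rangle\ge0.6\|c-x\|$, go to step 3 with this $j$.
2. Apply Lemma 2.1(ii) with $r=C_2w_0$. Choose $n$ to exceed the number of grid points in $B(c,C_2w_J)$ by $\lceil b_0\rceil$, so that $n=\mathcal O(b_0)$ by (5). If it finds $x$ with $a_c(x)\ge3/4$ and $\|x-c\|\ge r$, go to step 3 with $j=0$. If it finds a transversal $x$, go to step 4. If it finds $n$ points, abort.
3. Let $v$ be the node at depth $j$ on the branch of $c$. Take a fine probe $g$ at $x$ for $(B_v,w_j)$. Orient the unit direction $a$ of $A_v$ so that $\langle g,a\rangle\ge0$. Delete all candidates $z$ below $v$ with $\langle a,z-c\rangle\ge0$, and end the round.
4. Take a fine probe $g$ at $x$ for $(B(o,R),w_0)$. Orient the unit direction $a$ of the top line so that $\langle g,a\rangle\ge0.4$. Run ball search on $B(c,Cw_0)$, with $C$ sufficiently large. Then delete all candidates $z$ with $\langle a,z-c\rangle\ge0$.

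*The candidate $c^*$ is never deleted.* In step 3, the component of $z-c$ orthogonal to $a$ has norm at most $2C_1w_j$. Every deleted $z$ therefore has

$$\langle g,z-x\rangle\ge(C_2/2-2C_1)w_j>2w_j .$$

If $c^*$ is below $v$, then (2) gives $\langle g,c^*-x\rangle\le2w_j$, so $c^*$ stays.

In step 4, (2) and $\langle g,a\rangle\ge0.4$ give $\langle a,x^*-c\rangle\le Cw_0$. If also $\langle a,x^*-c\rangle\ge-1$, then $\|x^*-c\|\le Cw_0$ and ball search succeeds. Otherwise $\langle a,c^*-c\rangle<0$, so $c^*$ stays.

*Cost.* The numbers $b_j$ form a geometric sequence. By (4) and (5), a round that deletes at depth $j$ thus costs $\tilde{\mathcal O}(b_j)$, where step 4 counts as depth $0$. Since $c$ is balanced, the round multiplies the corresponding $n_v$ by at most $1-\eta$. Each node is therefore used $\mathcal O(\log^2R)$ times, and the total cost is

$$\tilde{\mathcal O}\Big(\sum_j2^jb_j\Big)=\tilde{\mathcal O}(X^{6/7}).$$

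*Probability of aborting.* The sets $S_j$ cover all distances from $C_2w_J$ to $2C_2w_0$. An abort therefore requires some $S_j$ to contain at least $b_0/(J+1)$ points with $a_c\ge3/4$. This property depends only on $c$ and $V$.

By (5), $|S_j|\le Cb_0b_j$. If the property holds, step 1 misses all these points with probability at most $\exp(-\log^2R/C)$. There are at most $R^2$ rounds, so the probability of aborting is below $1/2$. Without an abort the procedure must find a small point, because $c^*$ always remains. ∎

### B.4 Proof of Lemma 3.1

Scaling $x$ and $F$ by the same factor preserves $L$, $\chi$ and $\sigma$. Choose the units so that $R=X/\nu$, where

$$X=\Lambda^{4/(2-\alpha)}(1+\nu^2\chi)^{2/(2+\alpha)},\qquad\text{and put}\qquad w=X^{1-\alpha/2}/\Lambda^2 .$$

Then $1\le w\le R/\Lambda^2$ and $R\le\chi^C$. Let $V=\Pi\circ F$ in these units. Call $x$ *far* if $\|x-x^*\|>R/\Lambda$. A small far point satisfies

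$$\langle V(x),x-x^*\rangle\ge\frac{R^2}{\chi\Lambda^2}=\frac{wX^{1+\alpha/2}}{\nu^2\chi}\ge\Lambda^2w.\tag{6}$$

We describe the procedure and prove its correctness by contradiction. Suppose that $x^*\in B(o,R)$, that no randomized subroutine fails, and that every listed point is far.

*Finding a line.* If $d=1$, put $A=\mathbb R$. Otherwise run the procedure of Lemma 2.2 with $k=d-2$ and one change. When it finds a small point $x$, list $x$, take a fine probe $g$ there, and continue with the cut $\langle g,z-c\rangle\le0$. Stop if $g=0$.

Since $\|x-c\|\le7\sqrt d\,w$, (2) and (6) give $\langle g,z-c\rangle<0$ on $B(x^*,w)$. So $g\ne0$, the invariant is preserved, and half of the ellipsoid is removed. We obtain a line $A$ with $\operatorname{dist}(x^*,A)\le C_1w$, having listed $\mathcal O(\log\chi)$ points.

*Searching along the line.* Let $p^*$ be the projection of $x^*$ on $A$. We maintain a finite union of intervals $S\subset A$ containing $p^*$. Initially $S$ is the interval of length $2R$ centered at the projection of $o$.

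In each step, let $I$ be the segment between the first and third quartiles of length measure on $S$. Let $e(x)=x-P_Ix$, where $P_I$ is the projection onto $I$. With $C_2=4C_1+6$ as before, define

$$\psi=\min\{1,(\|e\|-C_2w)_+\},\qquad V'=(1-\psi)V+\psi\,\frac{e}{\|e\|},$$

where the second term is zero when $\psi=0$. The field $V'$ is $\mathcal O(1)$-Lipschitz and can be probed by probing $V$.

If $p^*\in I$, then $x^*$ is a Minty point of $V'$. Indeed, $\psi(x^*)=0$, and wherever $\psi>0$ we have $\langle e,x-x^*\rangle\ge\|e\|(\|e\|-C_1w)\ge0$. After rescaling by constants, $\mathcal O(\log\chi)$ runs of Search then find $x$ with $\|V'(x)\|\le1/10$, except with probability $\chi^{-8}$.

Perform these runs. If they find nothing, delete $I$ from $S$. Otherwise list the point $x$ they find, and put $c=P_Ix$. Since $\psi(x)<1$, we have $\|x-c\|\le2C_2w$. We claim that

$$\langle V(x),x^*-c\rangle\le-C_2w/2.\tag{7}$$

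If $x$ is small, this follows from (6). Otherwise $V(x)$ is a unit vector, so $\psi(x)>0$ and

$$\frac1{100}\ge\|V'(x)\|^2\ge\frac12\Big(1+\Big\langle V(x),\frac e{\|e\|}\Big\rangle\Big).$$

Hence $\langle V(x),x-c\rangle\le-0.98\,C_2w$, and the Minty inequality gives (7).

By (2) and (7), a fine probe $g$ at $x$ satisfies $\langle g,x^*-c\rangle<-C_1w$, so $\langle g,p^*-c\rangle<0$. This tells us on which side of $c$ the point $p^*$ lies, and we delete the other side.

Each step removes at least a quarter of the length of $S$ and creates at most one new component. After $\mathcal O(\log\chi)$ steps the length is at most $w$. List one point from each component. One of these is within $(C_1+1)w\le R/\Lambda$ of $x^*$, a contradiction.

*Cost.* A fine probe costs $\mathcal O(\Lambda^4X^\alpha)$, a run of Search costs $\tilde{\mathcal O}(X^\alpha)$, and $w^{(d-3)_+}\le X^\alpha$. Since $X^\alpha\le\Lambda^C(1+\nu^2\chi)^\beta$, Lemma A.1 gives the stated number of calls and failure probability. ∎

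### B.5 Proof of Theorem 3.2

Condition on $x^k$ and write $M_0=\|F(x^k)\|$. Choose the confidence levels so that, except with probability $\chi^{-5}$, all norm estimates are correct within a factor of two and the relevant subroutines succeed. For Lemma 3.1, success is needed only along one chain of $h$ balls containing $x^*$.

On this event, $B(x^k,2\chi M)$ contains a root. Under Assumption 1.3, Search returns $y$ with $\|F(y)\|\le M/4\le M_0/2$. Under Assumption 1.4, some final center is within $M/16\le M_0/8$ of $x^*$, so the selected center has residual at most $M_0/2$. In both cases $\|y-x^k\|\le C\chi M$, so $y$ is accepted.

On every outcome, $\|F(x^{k+1})\|\le M_0+\chi^2M$. By the Cauchy–Schwarz inequality and Lemma A.1(ii),

$$\mathbb E\big[\|F(x^{k+1})\|\mid x^k\big]\le\big(\tfrac12+\chi^{-5}+2\chi^{-1/2}\big)M_0\le\tfrac34M_0 .$$

Under Assumption 1.3, Search runs with rescaled radius $8\chi$. Under Assumption 1.4, there are $(C\log\chi)^h=\chi^{o(1)}$ balls, and $\Lambda^C=\chi^{o(1)}$. This gives the call counts. ∎

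## C PROOFS OF THE LOWER BOUNDS

### C.1 Reduction of Proposition 4.1 to a Reference Run

Both constructions have the form

$$H(y,t)=\big(G(y,t),\,\nu\tau(t)\big),\qquad z=(0,t^*).$$

Each comes with a random field $G^0$ that is independent of $t^*$. The *reference run* is the run of the algorithm with answers $(G^0(x),0)+c_1\nu\xi$. It is independent of $t^*$. Put

$$\mathcal B=\{G\ne G^0\}\cup\{\|G^0\|\le\epsilon_0\}\supseteq Z .$$

**Lemma C.1.** *Part (ii) of Proposition 4.1 holds provided that, as $X\to\infty$,*

*(a) the first $q$ queries of the reference run meet $\mathcal B$ with probability at most $1/20+o(1)$, and*

*(b) $q\big(\sup_t\mathbb E\|\tau(t)\|^2+X^{-\alpha}\big)=o(1)$.*

*Proof.* The probability of meeting $\mathcal B$ does not depend on the answers given on $\mathcal B$. We may therefore use the reference answers there. Elsewhere, the means of the two answers differ by at most $\nu(\|\tau(t)\|+X^{-\alpha/2})$.

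Apply the chain rule for relative entropy along the reference run, and average over the instance. The relative entropy of the reference transcript with respect to the true one is at most

$$c_1^{-2}q\big(\sup_t\mathbb E\|\tau(t)\|^2+X^{-\alpha}\big)=o(1).$$

Pinsker's inequality completes the proof. ∎

### C.2 Proof of Proposition 4.1 for $d\ge5$

Let $k=d-2$, $y\in\mathbb R^k$ and $t\in\mathbb R^2$. Let $n$ be the largest integer with $n^{k+1}\le X^2/\log^2X$. Draw $f$ from the distribution following Theorem A.2. Let $\bar f$ be its multilinear interpolant, let $Q$ be the projection onto $[1,n]^k$, and put

$$G^0(y)=-\bar f(Qy)+\Pi(y-Qy).$$

This field is $C$-Lipschitz and has norm at most $2$. By the boundary condition on $f$, its two terms never have opposite signs in a coordinate. Hence

$$\|G^0(y)\|\ge\|\bar f(Qy)\|,\qquad \langle G^0(y),y\rangle\ge\langle G^0(y),Qy\rangle\ge-2\sqrt k\,n .$$

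No two vertices of a cell carry opposite nonzero values. So $\|\bar f\|_1=1$ on every cell that has no zero of $f$. An evaluation of $G^0$ takes $2^k$ queries to $f$, and these reveal a zero if $\|G^0\|\le\epsilon_0$. For $q=\lfloor cn^{k-1}\rfloor$, the reference run therefore meets $\{\|G^0\|\le\epsilon_0\}$ with probability at most $1/20$. Note that $q=\Theta((X/\log X)^\alpha)$.

Put $s=\nu t$, and choose $s^*=\nu t^*$ uniformly in the disc of radius $X$. With $r=\|s-s^*\|$ and $\psi=\min\{1,r^2/n^2\}$, define

$$G=\psi\,G^0(y)+(1-\psi)\Pi(y),\qquad \tau=\frac{2\sqrt k\,n\,(s-s^*)}{\max\{n^2,r^2\}} .$$

Then $\langle G,y\rangle\ge-2\sqrt k\,n\psi$ and $\langle\nu\tau,t-t^*\rangle=2\sqrt k\,n\psi$. This gives the Minty inequality, and the rest of (i) is immediate.

For every fixed $t$, integration in polar coordinates gives

$$\mathbb P(r<n)\le\frac{n^2}{X^2},\qquad\mathbb E\|\tau(t)\|^2\le\frac{Cn^2\log X}{X^2}.$$

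Since $G=G^0$ for $r\ge n$ and $qn^2\le X^2/\log^2X$, both conditions of Lemma C.1 hold. ∎

### C.3 Proof of Proposition 4.1 for $d=3,4$

Let $k=d-1$, $y\in\mathbb R^k$ and $t\in\mathbb R$. Let $n=2^J$ be the largest power of two not exceeding $X^\alpha$, and put

$$\omega=n^{4/k-1},\qquad s=\nu t/\sqrt\omega,\qquad q=\lfloor n/J^5\rfloor .$$

Choose $s^*=\nu t^*/\sqrt\omega$ uniformly in $[0,n]$. Since $n\sqrt\omega=n^{1/\alpha}\le X$, we have $\|z\|\le R$.

In each slice $t=\text{const}$, the zero of $G$ will lie at the end of a random path. The path varies with $s$ and shrinks to a point at $s=s^*$.

**Coordinates.** We define $(u,v)\in\mathbb R\times\mathbb R^{k-1}$ on a set $\Omega\subseteq\mathbb R^k$. For $k=2$, take $\Omega=\mathbb R^2$ and $(u,v)=y$.

For $k=3$, we fold a long strip into a quadrant. Consider the squares

$$[4\omega(i+1),4\omega(i+2)]\times[4\omega j-2\omega,4\omega j+2\omega],\qquad i,j\ge0.$$

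Order them, starting at $(0,0)$, so that consecutive squares share a side and $\max\{i,j\}$ never decreases. Let $\Gamma$ be the unit-speed curve with $\Gamma(u)=(u,0)$ for $u\le4\omega$ that then visits the squares in this order. In each square it joins the midpoints of the entry and exit sides by a segment or by a quarter circle of radius $2\omega$. Then $\|\Gamma(u)\|\le C\sqrt{\omega u}$ for $u\ge0$.

Let $\Gamma^\perp$ be the left unit normal. The map

$$(u,v)\mapsto\big(\Gamma(u)+v_1\Gamma^\perp(u),\,v_2\big),\qquad u>4,\quad |v_1|<\omega,$$

is injective, takes values in $\{y_1>4\}$, and has a locally $C$-Lipschitz inverse. Let $\Omega$ be its image together with the half-space $\{y_1\le4\}$, on which we set $(u,v)=y$.

**The random surface.** For $m=4,8,\dots,n$, consider the open squares $S$ of side $m$ in the $(u,s)$-plane that lie in $\{u>m\}$ and have corners in $(m/2)\mathbb Z^2$. Put

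$$\psi_S(p)=\min\{1,4\operatorname{dist}(p,S^c)/m\},$$

and call $\{\psi_S=1\}$ the *core* of $S$. At each scale, a point lies in at most four squares, and the cores cover $\{u\ge2m\}$.

Take independent vectors $\vartheta_S$, uniform on $[0,m/J]$ if $k=2$, and uniform on $[0,m^{1/3}/J]\times[0,m^{2/3}/J]$ if $k=3$. Set

$$\phi=\sum_S\vartheta_S\psi_S .$$

The function $\phi$ is $C$-Lipschitz and vanishes for $u\le4$. Only scales $m\le u$ contribute at $(u,s)$, so $\|\phi(u,s)\|\le C\sqrt{\omega u}$ for $0\le u\le n+1$. For $k=3$, we also have $|\phi_1|\le\omega/2$.

**The field.** Let $\zeta=v-\phi(u,s)$, $r=|s-s^*|$ and $\lambda=\min\{n,r\}$. Outside $\Omega$, put $G=e_1$. On $\Omega$, put

$$G_1=\Pi\big(\min\{u,\max\{\|\zeta\|-1,\,u-\lambda\}\}\big),\qquad(G_2,\dots,G_k)=\big(1-(G_1)_+\big)\Pi(\zeta),$$

where the first $\Pi$ projects onto $[-1,1]$. Define $G^0$ by the same formulas with $\lambda=n$.

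We have $G=e_1$ whenever $u\ge1$ and either $\|\zeta\|\ge2$ or $u\ge\lambda+1$. In particular $G=e_1$ near $\partial\Omega$, so $G$ is $C$-Lipschitz on $\mathbb R^d$.

Next we bound $\langle G,y\rangle$ from below.

- If $y_1\le4$, then $\zeta=(y_2,\dots,y_k)$, so only $G_1y_1$ can contribute negatively. This requires $0<u<\lambda$, and then $G_1y_1\ge-\min\{\lambda^2,4\}$.
- If $y_1>4$ and $G\ne e_1$, then $4<u<\lambda+1$ and $\|\zeta\|<2$. Hence $\lambda>3$ and $\|y\|\le C\sqrt{\omega\lambda}$.

Since $\|G\|\le2$, there is a constant $C_3$ such that

$$\langle G,y\rangle\ge-C_3\sqrt\omega\min\{r^2,\sqrt r\}\quad\text{everywhere}.$$

Define $\tau=C_3\operatorname{sign}(s-s^*)\min\{r,r^{-1/2}\}$. Then $\nu\tau\,(t-t^*)=C_3\sqrt\omega\min\{r^2,\sqrt r\}$, which gives (i). Moreover $\mathbb E\tau(t)^2\le CJ/n$ for every $t$, which gives condition (b) of Lemma C.1.

**Progress of the reference run.** Call a query a *hit* if $y\in\Omega$, $4<u\le n+1$ and $\|\zeta\|\le2$. At any other query, either $y_1\le4$ and $G^0$ does not involve $\phi$, or $G^0=e_1$.

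In the $(u,s)$-plane, join each hit by a segment to the nearest point among the earlier hits and the line $\{u=0\}$. Let $\Delta_i$ be the lengths of these segments and $\Sigma$ their sum.

**Lemma C.2.** $\mathbb E\Sigma\le CJ^4q$.

*Proof.* For a square $S$ of side $m$, let $q_S$ count the queries with $(u,s)\in S$. Let $A_S$ be the event that $S$ contains a hit, and let $A'_S$ be the event that the first hit in $S$ lies in its core. We claim that, for $0<\eta\le1/2$,

$$\mathbb P(A'_S)\le\frac{16J^2}{m\eta}\,\mathbb Eq_S+2\eta\,\mathbb P(A_S).\tag{8}$$

Condition on all randomness except $\vartheta_S$. Consider the run in which $G^0$ is replaced by $e_1$ at all queries with $(u,s)\in S$. This run does not depend on $\vartheta_S$, and it makes the same queries as the reference run up to and including the first hit in $S$.

List its queries in $S$. Let $\pi_i$ be the probability that none of the first $i-1$ is a hit, so that $\mathbb Eq_S\ge\sum_i\pi_i$. The density of $\vartheta_S$ is at most $J^2/m$, so a fixed query in the core is a hit with probability at most $16J^2/m$.

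At most $\mathbb Eq_S/\eta$ indices have $\pi_i\ge\eta$, and these account for the first term of (8). The first hit occurs at an index with $\pi_i<\eta$ with probability at most $\eta$. Such an index exists only if $\mathbb P(A_S)\ge1/2$. This proves (8) conditionally, and hence unconditionally.

Suppose that $\Delta_i\ge8$, and choose a scale $m$ with $\Delta_i/4<m\le\Delta_i/2$. The hit has $u\ge2m$, so it lies in the core of a square of side $m$. This square has diameter less than $\Delta_i$ and contains no earlier hit. Writing $m_S$ for the side of $S$, we obtain

$$\Sigma\le8q+4\sum_Sm_S\mathbf 1_{A'_S}.\tag{9}$$

Now fix a scale $m$, and choose one hit in each square for which $A_S$ occurs. The segments connect this hit to $\{u=0\}$, so they have total length at least $m$ in the disc of radius $m$ around it. These discs have bounded overlap. Therefore

$$\sum_{m_S=m}m\mathbf 1_{A_S}\le C\Sigma,\qquad\text{and also}\qquad\sum_{m_S=m}q_S\le4q .$$

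Combining these bounds with (8) and (9) over at most $J$ scales gives

$$\mathbb E\Sigma\le8q+CJ^3q/\eta+C\eta J\,\mathbb E\Sigma .$$

Since $\Sigma\le q(n+1)$ is bounded, the choice $\eta=c/J$ proves the lemma. ∎

It remains to verify condition (a) of Lemma C.1. If $\|G^0\|\le1/4$ at a query, the formulas give $\|\zeta\|\le1/3$ and $|u-n|\le1/4$. The query is then a hit, and $\Sigma\ge n-1$.

If $G\ne G^0$ at a query, then $|s-s^*|\le u+1$, and the query is a hit or has $u\le4$. Consider the union of the intervals $[s-u-1,s+u+1]$ over all queries of these two types. A query with $u\le4$ adds length at most $10$. A hit adds length at most $4\Delta_i+2$. The union therefore has length at most $10q+4\Sigma$.

Since $s^*$ is uniform on $[0,n]$ and independent of the reference run, that run meets $\mathcal B$ with probability at most

$$\frac{\mathbb E\Sigma}{n-1}+\frac{10q+4\mathbb E\Sigma}{n}=\mathcal O(1/J).$$

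This proves Proposition 4.1. ∎

### C.4 Proof of Theorem 4.2

We use the family $(H,z)$ of Proposition 4.1, with its values of $R$, $\mu$ and $q$. If $d\le2$, or if the value of $X$ chosen at the end of the proof is below the threshold of that proposition, we use an elementary family instead:

$$H(x)=\Pi(x-z),\qquad z\text{ uniform on }\{e_1,2e_1,\dots,10e_1\},\qquad R=10,\qquad\mu=q=1.$$

This family also has properties (i) and (ii), for every $\nu\ge0$.

**One stage.** Let $P$ be the projection onto $B(0,2R)$, and define

$$U(x)=H(x)+\mu(x-z)+\big(\epsilon_0-\|H(x)\|\big)_+\Pi(x-z)+(x-Px).$$

This field is $C$-Lipschitz and vanishes at $z$. With $r=\|x-z\|$,

$$\langle U(x),x-z\rangle\ge r\Big(\mu r+\big(\epsilon_0-\|H(x)\|\big)_+\min\{1,r\}+\tfrac12\|x-Px\|\Big).\tag{10}$$

The bracket is at least $\|U-H\|/2$, so $\|H\|\le3\|U\|$. Together with (10), this gives $\|U(x)\|\ge c(\min\{1,r\}+\|x-Px\|)$.

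Choose $c_0\le1$ so that $\|H\|\le\epsilon_0/2$ on $B(z,c_0)$. We then have:

- $\langle U(x),x-z\rangle\ge\mu r^2$ and $\|U(x)\|\ge cr/R$ for all $x$;
- $\langle U(x),x-z\rangle\ge cr^2$ if $r\le c_0$ or $\|x\|\ge4R$;
- outside $Z$, $\|U(x)\|\ge\epsilon_0/3$, and $U(x)$ differs from $H(x)-\mu z$ by a known function of $x$.

**Nesting the stages.** Take independent copies $(H^{(i)},z_i,U^{(i)})$ for $0\le i<T$. Put $\gamma=\mu/(C_4R)$ with $C_4$ large, and define

$$\ell_i=\gamma^i,\qquad o_0=0,\qquad o_{i+1}=o_i+\ell_iz_i,\qquad U_i(x)=\ell_iU^{(i)}\Big(\frac{x-o_i}{\ell_i}\Big),\qquad x^*=o_T .$$

Let $r_i=\|x-o_{i+1}\|$. Let $\psi_i$ equal $1$ for $r_i\le c_0\ell_i/2$, equal $0$ for $r_i\ge c_0\ell_i$, and be linear in $r_i$ in between. Set

$$F_{T-1}=U_{T-1},\qquad F_i=(1-\psi_i)U_i+\psi_iF_{i+1},\qquad F=F_0 .$$

The support of $\psi_{i+1}$ lies in $\{\psi_i=1\}$. So at each point, $F$ is either a single $U_i$ or a convex combination of $U_i$ and $U_{i+1}$. In the second case both fields have norm $\mathcal O(\ell_i)$, while $\psi_i$ is $\mathcal O(1/\ell_i)$-Lipschitz. Hence $F$ is $C$-Lipschitz. Also $F(x^*)=0$ and $\|x^*\|\le2R$.

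Suppose that $U_i$ has positive weight at $x$ and $i<T-1$. Then $r_i\ge c_0\ell_i/2$, whereas $\|x^*-o_{i+1}\|\le2\mu\ell_i/C_4$. Since $\|U_i(x)\|\le Cr_i$, a large $C_4$ gives

$$\langle U_i(x),x-x^*\rangle\ge\tfrac12\langle U_i(x),x-o_{i+1}\rangle,\qquad\tfrac12r_i\le\|x-x^*\|\le2r_i .$$

For $i=T-1$ these inequalities are trivial. Where two stages are combined, the second property in the list above applies to both of them. It follows that, for all $x$,

$$\langle F(x),x-x^*\rangle\ge c\mu\|x-x^*\|^2,\qquad\|F(x)\|\ge c\|x-x^*\|/R.\tag{11}$$

In particular $x^*$ is the only root, and Assumption 1.1 holds.

**The oracle.** Let $Z_i=o_i+\ell_i\{\|H^{(i)}\|\le\epsilon_0\}$. The *level* of $x$ is the first $i$ with $x\notin Z_i$, or $T$ if there is none.

At a point of level $i<T$, later stages have weight zero. Hence $F(x)=aU_i(x)+b$, where $a\in[0,1]$ and $b$ are determined by $x$ and the earlier stages. Moreover,

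$$\|F(x)\|\ge c_2\ell_i\tag{12}$$

for a constant $c_2$. If $a=1$, this is the third property in the list above. If $a<1$, then $r_{i-1}\ge c_0\ell_{i-1}/2$, and (12) follows from (11).

Fix $c_1=c_2/\sqrt{2d}$ and $p=(1+\nu^2/2)/\rho\le1$. At a point of level $i<T$, return

$$\tilde F(x)=\frac Yp\big(F(x)+c_1\nu\ell_i\xi\big),\qquad Y\sim\operatorname{Bernoulli}(p),$$

with fresh independent $Y$ and $\xi$. At level $T$, omit the Gaussian term. This oracle is unbiased, and by (12) its second moment is at most $\rho\|F(x)\|^2$. So Assumption 1.2 holds.

**Counting queries.** Calls with $Y=0$ carry no information, so we absorb them into the randomness of the algorithm. Number the remaining calls, and count the output as one more query. Put $t_{-1}=1$, and let $t_i$ be the index of the first query of level greater than $i$. Call stage $i$ *short* if $t_i<t_{i-1}+q$.

The answers preceding query $t_{i-1}$ do not depend on stage $i$. Condition on them and on the earlier stages. From then until $t_i$, the run can be simulated with the oracle of Proposition 4.1 for stage $i$:

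- Queries of level below $i$ are answered from the earlier stages.
- Any other query is rescaled and forwarded. From its answer we form $U_i(x)+c_1\nu\ell_i\xi$, multiply by $a$, add $b$, and add independent Gaussian noise to restore the variance.

Each stage is therefore short with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ at most half of the stages are short, and then $t_{T-1}\ge1+qT/2$.

Take $\epsilon=c_2\ell_{T-1}/2$. By (12), a successful output has level $T$. On the event just described, success thus requires at least $qT/2$ calls with $Y=1$. With a budget of $qT/(10p)$ calls, this has probability at most $1/5$. The success probability, averaged over the instance, is then at most $2/5$. Every algorithm that succeeds on all instances therefore needs at least

$$qT/(10p)\ge\rho qT/15\tag{13}$$

calls.

**Choice of parameters.** By (11), the instance satisfies Assumption 1.3 when $\chi\ge C_5R$, and Assumption 1.4 when $\chi\ge C_5/\mu$, for a constant $C_5$. It has $LD/\epsilon\le C_5R\gamma^{1-T}$. Enlarging $D$ and rescaling give any prescribed $L,D,\epsilon$ with a ratio at least this large.

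- For $N_{\rm M}$, take $X=\nu\kappa/C_5$ and $T=1$.
- For $N_{\rm EB}$, take $X=\nu\chi/C_5$.
- For $N_{\rm SM}$, take $X=(\nu^2\chi/C_5)^{2/(2+\alpha)}$, so that $1/\mu=\chi/C_5\ge R$.

In the last two cases, $C_5R\le\chi\le\kappa$ and $1/\gamma\le\chi^C$. We can therefore take

$$T=1+\left\lfloor\frac{\log(\kappa/\chi)}{\log(1/\gamma)}\right\rfloor\ge\frac{c\log\kappa}{\log\chi}.$$

Substituting $q\ge X^\alpha/\log^CX$ into (13) gives the three bounds. When the elementary family is used, the powers of $1+\nu\kappa$, $1+\nu\chi$ or $1+\nu^2\chi$ in the statement are bounded, and (13) with $q=1$ suffices. ∎
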